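# Local SGD for Personalized Federated Learning: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main convergence theorem of Hanzely, Zhao and Kolar for Local SGD with shared and local parameters. The usual analysis bounds the client drift over a communication round and then absorbs that bound into a sum of descent inequalities. Our proof needs no such bound. Co-coercivity at the local iterates supplies a negative term that pays for new drift in the step that creates it, so one Lyapunov inequality suffices. The argument covers the strongly and weakly convex cases together. It keeps the original averaging weights and contraction factor, and its constants are no larger. Two slips in the printed stepsizes must be corrected, and we show by example that both corrections are necessary.

## 1 Introduction

In federated learning (FL), devices train a model together while their data remain private (McMahan et al., 2017). When the data differ across devices, it is natural to share only part of the model. Hanzely et al. (2023) showed that many personalized FL objectives have the form

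$$
\min_{w,\beta}\Big\{F(w,\beta):=\frac1M\sum_{m=1}^M f_m(w,\beta_m)\Big\}. \tag{1}
$$

Here $w\in\mathbb R^{d_0}$ is common to the $M$ devices, and $\beta_m\in\mathbb R^{d_m}$ belongs to device $m$.

Their method LSGD-PFL runs stochastic gradient descent on each device and averages the copies of $w$ every $\tau$ steps. Its main convergence result is their Theorem 5, which yields the complexity bounds in their Theorems 1 and 2. We reprove these three statements. Their nonconvex results, lower bounds and accelerated methods are separate and are not treated here.

The original proof checks the hypotheses of the framework of Gorbunov et al. (2021). It follows a pattern that goes back to Stich (2019) and was developed for heterogeneous data by Khaled et al. (2020) and Koloskova et al. (2020). First, a descent inequality is proved for the average iterate, with an error proportional to the *drift*, the spread of the copies of $w$. Next, the local gradients are bounded by the drift and the objective gap. The drift then depends on itself, so this recursion has to be solved over a round and summed against the averaging weights. The recent analysis of Patel et al. (2026), under second-order heterogeneity, also uses a self-bounding recursion.

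We never bound the gradients by the drift and the gap, so this feedback does not arise.

### 1.1 Contributions

**A proof without a drift bound.** Lemma 1 evaluates one convexity inequality at three points. The result controls the local gradients in full, including the part that cancels on averaging. Apart from noise and heterogeneity at the optimum, this part is the only source of drift. Lemma 2 uses it to cancel the growth of the drift, and the theorem follows by telescoping. Table 1 compares the two proofs.

**The full statement.** Theorem 3 implies Theorem 5 of Hanzely et al. (2023) with its printed constants and, for $\tau\ge2$, its entire stepsize range. The noise part of the drift term is smaller by a factor of order $\tau$. This improvement is already known without personalization (Koloskova et al., 2020).

**Strong convexity of $F$ alone.** The original proof invokes Theorem 2.1 of Gorbunov et al. (2021), which assumes that *each* local objective is strongly quasi-convex. The hypotheses of Hanzely et al. (2023) give strong convexity only for $F$, and that is all we use. Federated methods under strong convexity of the average are also studied by Dai & Yan (2026).

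| Step | Hanzely et al. (2023) | This paper |
|---|---|---|
| Gradient moments in terms of gap and drift | Lemmas 5 and 6 | Not needed |
| Weighted sum of the drift | Lemma 7, via Lemma E.1 of Gorbunov et al. | Not needed |
| Descent | Theorem 2.1 of Gorbunov et al. | Lemmas 1 and 2 |
| Choice of stepsize | Corollaries D.1 and D.2 of Gorbunov et al. | Substitution of (4) |

*Table 1: Ingredients of the two proofs.*

### 1.2 Assumptions and Notations

**Objective.** We use Assumption 1 of Hanzely et al. (2023).

**Assumption 1.** *Each $f_m$ is differentiable and jointly convex. It is $L^w$-smooth in $w$ and $(ML^\beta)$-smooth in $\beta_m$. The function $F$ is $\mu$-strongly convex, with $\mu\ge0$, and has a unique minimizer $x^*=(w^*,\beta^*)$.*

We take $L^w,L^\beta>0$. If one of them vanishes, replace it by a small positive number and pass to the limit. Comparing curvatures gives $\mu\le L^w$ if there are shared parameters, and $\mu\le L^\beta$ if there are local ones.

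**Data heterogeneity.** The devices are compared only at the optimum, through

$$
\zeta_*^2:=\frac1M\sum_{m=1}^M\|\nabla f_m(w^*,\beta_m^*)\|^2 .
$$

**Notation.** We write $F^*=F(x^*)$ and $R=\|(w^0,\beta^0)-x^*\|$. The symbol $\mathbb E_k$ denotes expectation given the samples drawn before iteration $k$. A stepsize restriction with a zero denominator is void.

Section 2 states the rates and derives them from two lemmas, and Section 3 concludes. Appendix A compares our formulation with the printed one. Appendix B proves the lemmas.

## 2 Local SGD

The method below goes back to Arivazhagan et al. (2019) and Liang et al. (2020).

> **Algorithm 1: LSGD-PFL**
>
> **Input:** stepsize $\eta$, period $\tau$, batch size $B$, starting points $w_m^0=w^0$ and $\beta_m^0$.
>
> For $k=0,1,2,\dots$:
>
> 1. If $\tau$ divides $k$, replace every $w_m^k$ by the average of $w_1^k,\dots,w_M^k$.
> 2. Each device $m$ independently draws $B$ independent samples $\xi\sim\mathcal D_m$. It averages $\nabla\hat f_m(w_m^k,\beta_m^k;\xi)$ over them to obtain $(g_{w,m}^k,g_{\beta,m}^k)$.
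> 3. Each device sets $w_m^{k+1}=w_m^k-\eta g_{w,m}^k$ and $\beta_m^{k+1}=\beta_m^k-\frac\eta M g_{\beta,m}^k$.

The factor $1/M$ makes the second update a stochastic gradient step for $F$. Hanzely et al. (2023) use this factor in their proof but omit it from their pseudocode. Their theorem fails without it. Appendix A shows this and also gives a guarantee for the update as printed.

**Assumption 2.** *The stochastic gradients are unbiased. At any local points $(w_m,\beta_m)$, $1\le m\le M$, they satisfy*

$$
\mathbb E\|\nabla_w\hat f_m-\nabla_wf_m\|^2\le\sigma^2\quad\text{for each }m,
\qquad
\sum_{m=1}^M\mathbb E\|\nabla_\beta\hat f_m-\nabla_\beta f_m\|^2\le M\sigma^2 .
$$

The admissible stepsizes are

$$
0<\eta\le\eta_{\max}:=\min\Big\{\frac1{4L^\beta},\ \frac1{8\sqrt{3e}\,(\tau-1)L^w},\ \frac1{12L^w}\Big\}. \tag{2}
$$

The first two restrictions are the original ones. The third follows from the second when $\tau\ge2$. When $\tau=1$, some restriction of this kind is necessary (Appendix A). Note that (2) implies $\eta\mu\le1/4$.

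Let $w^k=\frac1M\sum_m w_m^k$, and call $x^k=(w^k,\beta^k)$ the virtual iterate. The output is

$$
\bar x^K:=\frac1{W_K}\sum_{k=0}^K\omega_kx^k,\qquad \omega_k:=(1-\eta\mu)^{-k-1},\qquad W_K:=\sum_{k=0}^K\omega_k .
$$

The error is governed by two constants,

$$
A:=\frac{2\sigma^2}{BM},\qquad C:=7L^w(\tau-1)\Big(6(\tau-1)\zeta_*^2+\frac{\sigma^2}B\Big). \tag{3}
$$

For a target accuracy $\epsilon>0$, we use the stepsize

$$
\eta=\min\Big\{\eta_{\max},\ \frac{\epsilon}{3A},\ \sqrt{\frac{\epsilon}{3C}}\Big\}. \tag{4}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\mu>0$. With stepsize (4), Algorithm 1 reaches $\mathbb EF(\bar x^K)-F^*\le\epsilon$ within*

$$
\mathcal O\left(\left[\frac{\max\{L^\beta,\tau L^w\}}{\mu}+\frac{\sigma^2}{MB\mu\epsilon}+\frac\tau\mu\sqrt{\frac{L^w\big(\zeta_*^2+\sigma^2/(\tau B)\big)}{\epsilon}}\right]\log\Big(1+\frac{3\mu R^2}\epsilon\Big)\right)
$$

*iterations.*

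The same stepsize works without strong convexity.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\mu=0$. With stepsize (4), Algorithm 1 reaches $\mathbb EF(\bar x^K)-F^*\le\epsilon$ within*

$$
\mathcal O\left(R^2\left[\frac{\max\{L^\beta,\tau L^w\}}{\epsilon}+\frac{\sigma^2}{MB\epsilon^2}+\frac{\tau\sqrt{L^w\big(\zeta_*^2+\sigma^2/(\tau B)\big)}}{\epsilon^{3/2}}\right]\right)
$$

*iterations.*

Replacing $\sigma^2/(\tau B)$ by the larger $\sigma^2/B$ gives Theorems 1 and 2 of Hanzely et al. (2023), where the dependence on $R$ is suppressed.

### 2.1 Proof of Theorem 1 and Theorem 2

**The lifted space.** We view Local SGD as SGD with an occasional projection, as Li & Zhang (2021) do. A suitable norm extends this view to personalized models. For $z=(w_1,\dots,w_M,\beta_1,\dots,\beta_M)$, put

$$
\|z\|^2:=\frac1M\sum_m\|w_m\|^2+\sum_m\|\beta_m\|^2,\qquad G(z):=\frac1M\sum_mf_m(w_m,\beta_m).
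$$

In the associated inner product, $\nabla G$ has blocks $\nabla_wf_m$ and $\frac1M\nabla_\beta f_m$. Step 3 of Algorithm 1 is therefore a stochastic gradient step for $G$.

Step 1 is the orthogonal projection $P$ onto $\mathcal S=\{z:w_1=\dots=w_M\}$. We identify $\mathcal S$ isometrically with the domain of $F$, so that $G=F$ on $\mathcal S$. Its orthogonal complement is $\mathcal S^\perp=\{z:\sum_mw_m=0,\ \beta=0\}$.

Write $z=z_w+z_\beta$ for the splitting into $w$-blocks and $\beta$-blocks. By Assumption 1, $G$ is convex. It is $L^w$-smooth along directions $z_w$ and $L^\beta$-smooth along directions $z_\beta$.

**Centering.** Translate so that $x^*=0$ and $F^*=0$, and define

$$
a:=\nabla G(0),\qquad h(z):=G(z)-\langle a,z\rangle .
$$

Optimality gives $a\in\mathcal S^\perp$, and hence $\|a\|=\zeta_*$. The function $h$ has the same convexity and smoothness as $G$. It also satisfies $h(0)=0$, $\nabla h(0)=0$, and $h=F$ on $\mathcal S$.

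**Lemma 1.** *Let Assumption 1 hold. For $x\in\mathcal S$, $v\in\mathcal S^\perp$ and $u=\nabla h(x+v)$,*

$$
2\langle u,x\rangle\ \ge\ F(x)+\mu\|x\|^2+\frac{\|u_w\|^2}{12L^w}+\frac{\|u_\beta\|^2}{4L^\beta}-3L^w\|v\|^2 .
$$

The proof, in Appendix B.1, combines two known devices. A gradient at a nearby point is an approximate subgradient (Devolder et al., 2014; compare the perturbed strong convexity of Karimireddy et al., 2020). Testing a subgradient inequality one gradient step away from the minimizer gives co-coercivity (Nesterov, 2018, Theorem 2.1.5). For us it matters that the right-hand side contains all of $u_w$, including its component in $\mathcal S^\perp$.

**The Lyapunov function.** Write the state after Step 1 of iteration $k$ as $x^k+v^k$, with $v^k\in\mathcal S^\perp$. Then $\|v^k\|^2=\frac1M\sum_m\|w_m^k-w^k\|^2$ is the drift. Let $s_k\in\{0,\dots,\tau-1\}$ be the number of steps until the next averaging, so that $\tau$ divides $k+s_k$. Define

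$$
\mathcal E_k:=\|x^k\|^2+7\eta L^ws_k\|v^k\|^2 .
$$

The second term charges the current drift once for each step left in the round. Lyapunov weights that decrease to zero at the end of an epoch were used for SVRG by Reddi et al. (2016). Alghunaim (2026) uses a time-varying norm in a one-step analysis of gradient tracking.

**Lemma 2.** *Under Assumptions 1 and 2 and condition (2), for every $k\ge0$,*

$$
\mathbb E_k\mathcal E_{k+1}\le(1-\eta\mu)\mathcal E_k-\eta F(x^k)+\eta^2A+\eta^3C .
$$

Appendix B.2 contains the proof. The main result now follows by summation.

**Theorem 3.** *Under Assumptions 1 and 2 and condition (2), for every $K\ge0$,*

$$
\mathbb EF(\bar x^K)-F^*\le\frac{R^2}{\eta W_K}+\eta A+\eta^2C . \tag{5}
$$

*In particular, take the constants of Hanzely et al. (2023, Theorem 5),*

$$
\Phi^0=\frac{2\|w^0-w^*\|^2+\sum_m\|\beta_m^0-\beta_m^*\|^2}{\eta},\qquad
\Psi^0=\frac{2\sigma^2}{BM}+8eL^w\eta\,\tau(\tau-1)\Big(3\zeta_*^2+\frac{\sigma^2}B\Big).
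$$

*Then*

$$
\mathbb EF(\bar x^K)-F^*\le
\begin{cases}
(1-\eta\mu)^K\Phi^0+\eta\Psi^0, & \mu>0,\\[2pt]
\Phi^0/K+\eta\Psi^0, & \mu=0,\ K\ge1.
\end{cases} \tag{6}
$$

*Proof.* Take expectations in Lemma 2; they are finite by induction. Multiply by $\omega_k$ and use $(1-\eta\mu)\omega_k=\omega_{k-1}$ to get

$$
\eta\,\omega_k\,\mathbb EF(x^k)\le\omega_{k-1}\mathbb E\mathcal E_k-\omega_k\mathbb E\mathcal E_{k+1}+\omega_k(\eta^2A+\eta^3C).
$$

Sum over $0\le k\le K$. Since $\omega_{-1}=1$, $\mathcal E_0=R^2$ and $\mathcal E_{K+1}\ge0$, Jensen's inequality gives (5).

For (6), note that $R^2/\eta\le\Phi^0$ and $W_K\ge\max\{(1-\eta\mu)^{-K},K\}$. Also $A+\eta C\le\Psi^0$, because $42\le24e$ and $7\le8e$. ∎

It remains to deduce Theorems 1 and 2. With stepsize (4), each of the last two terms in (5) is at most $\epsilon/3$. So is the first, once $\eta W_K\ge3R^2/\epsilon$.

If $\mu=0$, then $W_K=K+1$, and $K+1\ge3R^2/(\eta\epsilon)$ suffices. If $\mu>0$, then

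$$
\eta W_K=\frac{(1-\eta\mu)^{-K-1}-1}{\mu}\ge\frac{e^{\eta\mu(K+1)}-1}{\mu},
$$

and $K+1\ge(\eta\mu)^{-1}\log(1+3\mu R^2/\epsilon)$ suffices. Finally, (2)–(4) give

$$
\frac1\eta=\mathcal O\left(\max\{L^\beta,\tau L^w\}+\frac{\sigma^2}{MB\epsilon}+\tau\sqrt{\frac{L^w\big(\zeta_*^2+\sigma^2/(\tau B)\big)}\epsilon}\right).
$$

This proves both theorems. ∎

## 3 Conclusions and Directions for Future Research

The convex theory of LSGD-PFL follows from one Lyapunov inequality, whose proof uses only elementary consequences of convexity and smoothness. The general frameworks cited above cover settings that we do not, and two of them suggest further work.

**Other gradient oracles.** Koloskova et al. (2020) bound the noise only at the optimum, assuming smooth sample losses. Gorbunov et al. (2021) allow variance reduction. It would be useful to know whether the gradient terms in Lemma 1 shorten those analyses too.

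**Other communication patterns.** Our weight $s_k$ relies on the drift vanishing at each averaging step. Gossip averaging does not have this property and would need a different weight.

## Appendix A: Comparison with the Printed Statement

We make two corrections to the statement of Hanzely et al. (2023) and spell out two conventions of their proof. The examples use exact gradients and a nonzero starting point. The smoothness constant of an absent block may be taken arbitrarily small.

**The step for local parameters.** Their Lemmas 5 and 6 weight the squared $\beta$-gradients by $1/M^2$, which corresponds to our step $\eta/M$. Their pseudocode uses the step $\eta$.

To see that the latter fails, take $d_0=0$, $M=16$ and $f_m(\beta_m)=8\beta_m^2$. Then $\mu=L^\beta=1$, and $\eta=1/4$ is admissible. The printed update gives $\beta^k=(-3)^k\beta^0$, so

$$
\bar x^K=\frac{\sum_{k=0}^K(-4)^k}{\sum_{k=0}^K(4/3)^k}\,\beta^0 .
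$$

This is unbounded, while the right-hand side of (6) tends to zero.

Our proof still covers the printed update, which is Algorithm 1 in the variables $(w,\beta/\sqrt M)$. In these variables, Assumption 1 holds with the same $\mu$ and $L^w$, and with $ML^\beta$ in place of $L^\beta$. The distance $R$ does not increase. The variance of the $\beta$-gradients is multiplied by $M$, and it enters only through (8) below. Hence (5) holds for the printed update with $ML^\beta$ in (2) and $A=(M+1)\sigma^2/(BM)$.

**The case $\tau=1$.** Here the printed condition does not restrict $\eta L^w$. Take $M=1$, no local parameters, $f_1(w)=w^2/2$, $\mu=0$ and $\eta=3$. Then $w^k=(-2)^kw^0$, and the averages are unbounded. This is the reason for the third entry of (2).

**Conventions.** Assumption 2 is their Assumption 3, with the summed variance bound imposed at arbitrary local points. This is how the proof of their Lemma 6 applies it. Their complexity bounds also presuppose a tuned stepsize, as in the corollaries they cite. Formula (4) makes such a choice explicit.

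## Appendix B: Technical Proofs

We keep the normalization $x^*=0$, $F^*=0$.

### B.1 Proof of Lemma 1

Put $z=x+v$ and $\rho=\frac{L^w}2\|v\|^2$. Convexity, and smoothness along $v=v_w$, give

$$
h(y)\ge h(z)+\langle u,y-z\rangle,\qquad F(x)=h(x)\le h(z)+\langle u,x-z\rangle+\rho .
$$

Subtracting, we obtain for every $y$ in the lifted space

$$
\langle u,x-y\rangle\ge F(x)-h(y)-\rho. \tag{7}
$$

We apply (7) at $y=u_w/L^w$, at $y=u_\beta/L^\beta$, and at $y=\frac34x$. Smoothness at the origin bounds $h$ at the first two points, and strong convexity of $F$ bounds it at the third:

$$
h\Big(\frac{u_w}{L^w}\Big)\le\frac{\|u_w\|^2}{2L^w},\qquad
h\Big(\frac{u_\beta}{L^\beta}\Big)\le\frac{\|u_\beta\|^2}{2L^\beta},\qquad
h\Big(\frac34x\Big)\le\frac34F(x)-\frac{3\mu}{32}\|x\|^2 .
$$

The three resulting inequalities are

$$
\begin{aligned}
\langle u,x\rangle&\ge F(x)+\frac{\|u_w\|^2}{2L^w}-\rho,\\
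\langle u,x\rangle&\ge F(x)+\frac{\|u_\beta\|^2}{2L^\beta}-\rho,\\
\langle u,x\rangle&\ge F(x)+\frac{3\mu}8\|x\|^2-4\rho .
\end{aligned}
$$

Adding them with weights $\frac16,\frac12,\frac43$ gives

$$
2\langle u,x\rangle\ge2F(x)+\frac\mu2\|x\|^2+\frac{\|u_w\|^2}{12L^w}+\frac{\|u_\beta\|^2}{4L^\beta}-6\rho .
$$

Since $F(x)\ge\frac\mu2\|x\|^2$, the lemma follows. ∎

### B.2 Proof of Lemma 2

Write $x=x^k$, $v=v^k$, $s=s_{k+1}$ and $\gamma=\eta L^w$. Split $u=\nabla h(x+v)$ as $p+q$, with $p\in\mathcal S$ and $q\in\mathcal S^\perp$. The stochastic gradient of $G$ is $p+q+a+\delta$, where $\mathbb E_k\delta=0$.

The $w$-part of $P\delta$ is an average of $M$ independent errors, and $(I-P)\delta$ is a projection of $\delta_w$. Assumption 2 therefore gives

$$
\mathbb E_k\|P\delta\|^2\le\frac{\sigma^2}{BM}+\frac1{M^2}\cdot\frac{M\sigma^2}B=A,\qquad
\mathbb E_k\|(I-P)\delta\|^2\le\frac{\sigma^2}B. \tag{8}
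$$

Averaging does not change the virtual iterate, so $x^{k+1}=x-\eta(p+P\delta)$. We have $\|u_w\|^2=\|p_w\|^2+\|q\|^2$ and $u_\beta=p_\beta$. By (2), the two gradient terms in Lemma 1 thus total at least $\eta\|p\|^2+\|q\|^2/(12L^w)$. Hence

$$
\begin{aligned}
\mathbb E_k\|x^{k+1}\|^2&\le\|x\|^2-2\eta\langle u,x\rangle+\eta^2\|p\|^2+\eta^2A\\
&\le(1-\eta\mu)\|x\|^2-\eta F(x)+3\gamma\|v\|^2-\frac{\eta^2}{12\gamma}\|q\|^2+\eta^2A .
\end{aligned} \tag{9}
$$

If $s\ge1$, then $v^{k+1}=v-\eta\big(q+a+(I-P)\delta\big)$. Use Young's inequality $\|b+c\|^2\le(1+\frac1{2s})\|b\|^2+(1+2s)\|c\|^2$, and then $s(1+2s)\le3(\tau-1)^2$:

$$
\begin{aligned}
s\,\mathbb E_k\|v^{k+1}\|^2&\le s\|v-\eta(q+a)\|^2+s\eta^2\frac{\sigma^2}B\\
&\le\Big(s+\frac12\Big)\|v\|^2+6(\tau-1)^2\eta^2\big(\|q\|^2+\zeta_*^2\big)+(\tau-1)\eta^2\frac{\sigma^2}B .
\end{aligned} \tag{10}
$$

If $s=0$, then (10) holds trivially.

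Add $7\gamma$ times (10) to (9). The left-hand side becomes $\mathbb E_k\mathcal E_{k+1}$, and the constant terms total $\eta^2A+\eta^3C$. Two coefficients remain to be checked.

The coefficient of $\|q\|^2$ is

$$
\frac{\eta^2}{12\gamma}\big(504\gamma^2(\tau-1)^2-1\big)\le0,
$$

because (2) gives $\gamma^2(\tau-1)^2\le1/(192e)$, and $192e>504$.

The coefficient of $\|v\|^2$ is $7\gamma(s+1)-\gamma/2$, and it matters only if $v\ne0$. In that case $\tau$ does not divide $k$, so $s+1=s_k$. Moreover $d_0>0$, so $\mu\le L^w$ and $7s_k\eta\mu\le7\gamma(\tau-1)\le\frac12$. Therefore

$$
7\gamma(s+1)-\frac\gamma2\le(1-\eta\mu)\,7\gamma s_k .
$$

The terms in $\|x\|^2$ and $\|v\|^2$ thus total at most $(1-\eta\mu)\mathcal E_k$, which proves the lemma. ∎
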